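# Finite Memory Universal Coding of Binary Sequences of a Given Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the coding of an individual binary sequence of length $n$ by a time-invariant deterministic machine with $K$ states. For all $n\ge\sqrt K$ we determine, up to a factor $K^{o(1)}$, the least worst-case excess of the normalized code length over the empirical entropy. It is
$$K^{-4/5}+(nK)^{-1/3}.$$
A "block and carry" machine, tuned to $n$ and $K$, attains this value within a polylogarithmic factor. For long sequences it improves the $O(K^{-2/3})$ bound of Meron and Feder. The second term comes from a new lower bound, which also shows that a total redundancy of $O(\log n)$ requires $n^2/\mathrm{polylog}\,n$ states.

## I. Problem setting

Picture an encoder that reads a file of $n$ bits once, with a fixed amount of memory and no external clock. It starts in a state $s_0$. In state $s$ it gives probability $p_s\in(0,1)$ to the bit 1, and on reading a bit $x$ it moves to a state $sx$. Let $Q(x)$ be the product of the probabilities it gives to the bits of a word $x$, and let $P_\theta$ be the Bernoulli($\theta$) law. Logarithms are natural, and $D(\cdot\|\cdot)$ is the binary divergence. Put
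$$G_\theta(x)=\log\frac{P_\theta(x)}{Q(x)},\qquad R(n,K)=\inf_{\text{machines with}\le K\text{ states}}\ \max_{x\in\{0,1\}^n}\ \max_\theta\frac{G_\theta(x)}n .$$
This is the redundancy of Meron and Feder [1], kept at finite length. We prove that, for an absolute constant $C$ and all $K\ge2$ and $n\ge\sqrt K$,
$$e^{-C\sqrt{\log K}}\,B\ \le\ R(n,K)\ \le\ C(\log K)^{16}B,\qquad B=K^{-4/5}+(nK)^{-1/3}.\tag{1}$$
The two terms of $B$ cross at $n=K^{7/5}$. It follows that, for fixed $0<\alpha<1$, the least number of states giving total redundancy $n^\alpha$ is
$$n^{\max\{2-3\alpha,\ 5(1-\alpha)/4\}+o(1)}.$$

One observation is used throughout. In any state, some bit is at least as likely under $P_\theta$ as under $Q$, so *every word can be extended without decreasing $G_\theta$*. A bound on $G_\theta$ at length $n$ therefore holds at all shorter lengths. In particular $nR(n,K)\ge\log2$.

## II. Candidate machines

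**The full counter.** After $\tau$ bits containing $k$ ones, the Krichevsky–Trofimov (KT) rule [3] predicts $(k+\frac12)/(\tau+1)$. It guarantees $G_\theta\le\frac12\log n+\log2$, which is optimal up to an additive constant [4]. It needs at most $n^2$ states, and so settles the case $n<\sqrt K$.

**The counter with reset.** Rajwan and Feder [5] restart the full counter every $\Theta(\sqrt K)$ bits and obtain redundancy $O(K^{-1/2}\log K)$. By (1), this has the right exponent at $n=\sqrt K$, but not at $n\ge K^{1/2+\epsilon}$.

**The exponentially decaying memory.** Meron and Feder [1], [2] obtain $O(K^{-2/3})$ with a quantized moving average, and prove a lower bound $\Omega(K^{-4/5})$, both as $n\to\infty$. Ingber and Feder [6] continued the study of this model. We know of no published improvement of either exponent. By (1), no machine attains $K^{-2/3}$ when $\sqrt K\le n\le K^{1-\epsilon}$ and $K$ is large, while this rate is beaten by a power of $K$ when $n\ge K^{1+\epsilon}$.

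**Machines for related problems.** For real-valued sequences and square loss, Dar and Feder [7] show that $K^{-2/3}$ is the optimal rate. For randomized machines, the long-run expected redundancy lies between orders $1/K$ and $(\log K)/K$ [8].

## III. The "block and carry" machine

The machine keeps a moving average $u/N$ with memory $N$, as in [1]. On its own, this average has a start-up cost of order $N$. We therefore cut the input into blocks and, within each block, bet against the average. The bets are the classical mixtures of exponential martingales [9].

Three devices keep the number of states small:

- Block lengths are denominators of good rational approximations to $u/N$.
- The low-order part of $u$, the *carry*, is stored only through its sum with the block count.
- After a large deviation, $u$ is rounded coarsely.

Fix a large integer $N$. Put $L=\log N$, $\Lambda=L^2$ and $b=\lceil\Lambda^6\rceil$, and fix an integer $T$ with $N^{1/4}\le T\le N/L^6$. Asymptotic notation in this section is uniform as $N\to\infty$.

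**Positions.** A position is an integer $u\in[b,N-b]$. Let $\Pi$ be the projection onto this interval, and put
$$v(u)=u(N-u)/N^2,\qquad \sigma(u)=1+\sqrt{Tv(u)}.$$
Note that $Nv(u)\ge\Lambda^6/2$. Let $q_0(u)$ be the least denominator of a fraction within $\eta(u)=\sqrt{v(u)/N}$ of $u/N$. Write such a fraction as $a(u)/q(u)$, where $q(u)$ is the least multiple of $q_0(u)$ that is at least $T$. Since $q_0\le\lceil1/\eta\rceil$, and $\eta\le v/2$ forces $0<a<q$, we have
$$T\le q=O(N/\Lambda^3),\qquad qv\ge\tfrac13,\qquad |a-qu/N|\le q\sqrt{v/N}.\tag{2}$$

The function $v$ varies by a factor $1+o(1)$ within distance $O(\sigma(u))$ of $u$. So we can split the positions into runs of consecutive integers such that the run containing $u$ has length $\Theta(\sigma(u))$. The *anchor* of a run is a member with least $q$.

**Blocks.** A block starts at a position $u$ and has a reference position $\bar u$. Write $m=\bar u/N$, $v=v(\bar u)$, $\sigma=\sigma(\bar u)$ and $c=u-\bar u$. After $\tau$ bits of the block, containing $k$ ones, put
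$$d=k-\tau m,\qquad w=d+c,\qquad\sigma_\tau=\sigma+\sqrt{\tau v}.$$
The block is *loud* if $|w|\ge\Lambda\sigma_\tau$, and *quiet* otherwise. There are two kinds of blocks.

- In a *betting block*, $\bar u$ is the anchor of the run containing $u$. With $X\sim$ Bernoulli($m$), let
$$Z(\tau,w)=1+\frac1N\sum_\lambda \frac{e^{\lambda w}}{(\mathbb E e^{\lambda(X-m)})^{\tau}},\qquad\lambda\in\{\pm2^{-j}/\sigma:0\le j\le\log_2N\}.$$
The prediction is $mZ(\tau+1,w+1-m)/Z(\tau,w)$. It lies in $(0,1)$ because $Z$ is a positive $P_m$-martingale. The block ends as soon as it is loud or $\tau=q(\bar u)$.
- A *counting block* has a scale $\Delta$, which is a power of two, and $\bar u=u$. It uses the KT rule. It ends when $\tau=T$, or earlier as soon as it is loud and $|w|\ge2\Lambda\Delta$.

When a block ends, the next position is $u'=\Pi(u^*)$, where $u^*$ is given by the table. Here $\Delta'$ is the largest power of two not exceeding $|w|/\Lambda$.

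| Block at its end | $u^*$ | Next block |
|---|---|---|
| quiet betting | $u+k-a(\bar u)$ | betting |
| quiet counting | $\lfloor u+d\rfloor$ | betting |
| loud, either kind | a multiple of $\Delta'$ nearest to $u+d$ | counting, scale $\Delta'$ |

The first block is a counting block with $\sqrt T\le\Delta<2\sqrt T$, at a multiple of $\Delta$ nearest to $N/2$. Since $u+d=\bar u+w$ and $u+k=\bar u+(k+c)$, the machine needs to store only the kind of block, its scale, $\bar u$, $\tau$ and $k+c$.

**Theorem 1:** *The block and carry machine has $O(L^5NT)$ states. For every $n$, every $x\in\{0,1\}^n$ and every $\theta$,*
$$G_\theta(x)=O\big(L^{12}n/N+L^6N/T\big).$$

**Proof:**

*Step 1: ranges.* Every block has $\tau=O(N/\Lambda^3)$, and hence
$$\sigma_\tau^2=O(Nv/\Lambda^3).\tag{3}$$
We have $-\tau m\le d\le\tau(1-m)$ and $|c|=O(\sigma)$. It follows that $u^*\in[0,N]$.

We claim that every counting block satisfies
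$$\sigma=O(\Lambda\Delta),\qquad\Lambda\Delta=O(Nv).\tag{4}$$
This is clear for the first block. Any other counting block follows a loud block, for which we may assume $w>0$ by symmetry. Then $|u'-\bar u|\le2w$, so
$$\sigma(u')\le\sigma+\sqrt{2Tw/N}\le2w\le4\Lambda\Delta'.$$
Also $w\le\tau(1-m)+|c|=o(N-\bar u)$, so $w/2\le u^*\le N-w$. Hence $Nv(u')\ge w/4\ge\Lambda\Delta'/4$, which proves (4).

*Step 2: the number of states.* There are $O(L)$ scales. At scale $\Delta$, counting blocks have $O(N/\Delta)$ positions and $T$ values of $\tau$. By (4), each of these has $O(\Lambda^2\Delta)$ values of $k$. This gives $O(L^5NT)$ states.

By (2), an anchor contributes $O(\Lambda q\sqrt{qv})$ betting states. By the choice of anchors, the total is $O(\Lambda)$ times
$$\sum_u\frac{q\sqrt{qv}}{\sigma}\le\sum_u\frac{q^{3/2}}{\sqrt{T+1/v}},\tag{5}$$
where the sums run over all positions. Positions with $q_0\le T+4/v$ contribute $O(\sum_u(T+1/v))=O(NT+NL)$. Every other position contributes $O(q_0^2/T)$.

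Fix an integer $Y$ and a number $y\le\frac12$. Consider the positions with $y/2\le u/N\le y$ and $2/v\le Y<q_0$. Dirichlet's theorem gives a fraction $i/j$ with $j\le Y$ and $|u/N-i/j|\le1/(jY)$.

Since $q_0>Y$, we have $1/(jY)>\eta$, and so $j<2\sqrt{N/y}/Y$. Since $u/N\ge2/Y$, we have $i\ge1$, and then $i\le jy+\frac12$ gives $i\le2jy$. As $N\eta\ge1$, each fraction accounts for at most $3N/(jY)$ positions. Hence there are at most $12N^{3/2}\sqrt y/Y^2$ such positions.

Sum over dyadic $y$, use the symmetry $u\leftrightarrow N-u$, and assign to each $u$ the largest power of two $Y<q_0(u)$. This gives
$$\sum_{u:\,q_0>4/v}q_0^2=O(N^{3/2}L).$$
Since $T\ge N^{1/4}$, the sum (5) is $O(LNT)$. The bound on the number of states follows.

*Step 3: a single block.* Replacing $\theta$ by $b/N+(1-2b/N)\theta$ lowers $G_\theta$ by at most $O(bn/N)=O(L^{12}n/N)$. So assume $b/N\le\theta\le1-b/N$. Put $\Phi(u)=ND(u/N\|\theta)$. Then $\Phi''=1/(Nv)$, and $\Pi$ does not increase $\Phi$.

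For a finished block, let $\rho$ be its contribution to $G_\theta$, and let $\Gamma$ be its contribution to $\log(Q/P_m)$. Write
$$D=D(m\|\theta),\qquad h=|\Phi'(\bar u)|\le2L,\qquad\epsilon=u^*-u-d.$$
Direct calculation gives
$$\rho=-d\,\Phi'(\bar u)-\tau D-\Gamma.\tag{6}$$
Divergence is at most the $\chi^2$ distance, so $\Phi(u')-\Phi(u)\le(u^*-u)\Phi'(u)+(u^*-u)^2/(Nv(u))$. Also $|\Phi'(u)-\Phi'(\bar u)|=O(\sigma/(Nv))$. Therefore
$$\rho+\Phi(u')-\Phi(u)\le|\epsilon|h-\tau D-\Gamma+E,\qquad E=O\Big(\frac{w^2+\epsilon^2+\sigma^2}{Nv}\Big).\tag{7}$$

In the logit parameter, the logarithm of the Bernoulli variance is 1-Lipschitz. Thus $D\ge v\int_0^h(h-z)e^{-z}dz\ge vh^2/(2+h)$. The arithmetic–geometric mean inequality now gives
$$A\sqrt{yv}\,h\le yD/8+O(LA^2)\qquad\text{for all }A,y>0.\tag{8}$$

We claim the following upper bounds. A superscript minus refers to the preceding block.

| Block | $\rho+\Phi(u')-\Phi(u)$ | $\rho$ |
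|---|---|---|
| quiet betting | $O(\Lambda^2\tau/N)-\frac78\tau D$ | $O(L^5)-\frac78\tau D$ |
| quiet counting | $O(L)-\frac78\tau D$ | $O(L^5)-\frac78\tau D$ |
| loud counting | $-\Omega(\Lambda)-\frac78\tau D$ | $O(L)$ |
| loud betting | $-\Omega(\Lambda)+\frac18TD^-$ | $O(L^5)+\frac18TD^-$ |

*Quiet betting.* Here $\Gamma=\log(Z(\tau,w)/Z(0,c))\ge-O(L/N)$, because $|\lambda c|=O(1)$. By (2), $|\epsilon|\le\sqrt{\tau/N}\sqrt{\tau v}$ and $|w|+|d|+\sigma=O(\Lambda\sqrt{\tau v})$. So $E=O(\Lambda^2\tau/N)$, and (6)–(8) give both bounds.

*Quiet counting.* Here $\tau=T$, $|\epsilon|\le1$ and $|d|\le2\Lambda\sigma$. The KT bound gives $\Gamma\ge-O(L)$, and (3) gives $E=o(1)$. Again apply (6)–(8), together with $h\le2L$.

*Loud counting.* The KT bound gives $\rho\le O(L)$ and $\Gamma\ge I-O(L)$, where $I=\tau D(k/\tau\|m)$. Since $(m+z)(1-m-z)\le v+|z|$, Taylor's formula yields
$$I\ge\tau\int_0^{|w|/\tau}\frac{|w|/\tau-z}{v+z}\,dz\ge\frac{|w|}2\log\Big(1+\frac{|w|}{2\tau v}\Big).$$
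Hence $|w|=O(I+\sqrt{I\tau v})$, and loudness gives $I=\Omega(\Lambda)$. As $|\epsilon|\le|w|/\Lambda$, (8) gives $|\epsilon|h\le\tau D/8+o(I)$.

By (3) and (4), $|w|=O(Nv)$. Concavity of the logarithm then gives $I=\Omega\big(\log(N/\tau)\,w^2/(Nv)\big)$. So $E=o(I)$, and (7) gives the claim.

*Loud betting.* One of the values $\lambda$ has the sign of $w$ and satisfies $1/(2\sigma_\tau)\le|\lambda|\le1/\sigma_\tau$. Since $\mathbb Ee^{\lambda(X-m)}\le e^{\lambda^2v}$, we get $\Gamma\ge\Lambda/2-L-2$. Also $|\epsilon|\le2\sigma_\tau$ and $|w|+|d|=O(\Lambda\sigma_\tau)$, so $E=o(1)$.

The preceding block was quiet, so (3) gives $|\bar u-\bar u^-|=O(\sqrt{Nv^-/\Lambda})$. Consequently $v/v^-=1+o(1)$ and $\sigma|h-h^-|=o(1)$. Applying (8) to both blocks, we obtain
$$A\sigma_\tau h\le TD^-/8+\tau D/8+O(LA^2)\qquad(A\ge1).$$
Use this with $A=2$ in (7), and with $A=O(\Lambda)$ in (6). This completes the table.

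*Step 4: summation.* Extend $x$ to the end of its last block without decreasing $G_\theta$. This adds at most $N$ bits.

Let $\kappa=O(L)$ be the positive term in the first bound for quiet counting blocks. Add $\kappa$ to $\rho$ for every loud betting block, and subtract $\kappa$ for every quiet counting block. These two types alternate, so the total changes by at most $\kappa$. The term $\kappa$ disappears from the second row, and the other bounds keep their form.

Call a block *full* if it is quiet or is a counting block of length $T$. A *group* consists of a full block and the non-full blocks that follow it. A non-full counting block at least doubles the scale, so a group has $O(L)$ blocks. A loud betting block can occur only directly after the quiet block that opens its group. The blocks before the first group are $O(L)$ counting blocks, and they cost $O(L^2)$ in total.

Consider a group of length $\ell$ with modified cost $\tilde\rho$, along which the potential goes from $\Phi_0$ to $\Phi_1$. For its full block, (3) and (8) give
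$$\Phi_0\le ND+|c|h+c^2/(Nv)\le2ND+1.$$
Adding the rows of the table, we obtain, for some $P=\Theta(L^5)$,
$$\tilde\rho+\Phi_1-\Phi_0\le O(\Lambda^2\ell/N)-\frac{T\Phi_0}{4N},\qquad\tilde\rho\le P.$$

Put $H=4NP/T$, $\psi(z)=H\log(1+z/H)$ and $\mu=\psi'(\Phi_0)\in(0,1]$. Then $1-\mu=\mu\Phi_0/H$. By concavity,
$$\tilde\rho+\psi(\Phi_1)-\psi(\Phi_0)\le\mu(\tilde\rho+\Phi_1-\Phi_0)+(1-\mu)P\le O(\Lambda^2\ell/N).$$
Sum over the groups. Since $0\le\psi(\Phi)\le O(HL)=O(L^6N/T)$, the theorem follows. ∎

**Proof of the upper bound in (1):** For bounded $K$, use the constant prediction $\frac12$. Otherwise let $K'=K/(C_1\log^5K)$ with $C_1$ a large constant, and choose
$$N=\big\lfloor\min\{K'^{4/5},(nK')^{1/3}\}\big\rfloor,\qquad T=\min\{\lceil K'/N\rceil,\lfloor N/L^6\rfloor\}.$$
Theorem 1 applies and gives at most $K$ states. Since $N^2/(nK')\le1/N$, the redundancy is $O(L^{12}/N+L^{12}/n)$. Finally, $1/N=O(B\log^4K)$, and $1/n\le B$ because $n\ge\sqrt K$. ∎

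For $n\ge K^{7/5}$, this choice of machine does not depend on $n$.

## IV. Lower bound

Symbols introduced in Section III are free for reuse here.

**Theorem 2:** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le r\le n^{0.45}$. If a $K$-state machine has $G_\theta(x)\le r$ for all $\theta$ and all $x\in\{0,1\}^n$, then*
$$K\ge\frac{n^2}{r^3\,e^{C\sqrt{\log2r}}\,(\log n)^2}.$$

We construct an adversary that climbs a potential of bounded height, so most of its steps must be small. We then tilt the potential at random, so that any given state is rarely the site of a small step. This refines the threshold sequences of [1]. The use of tilts is modelled on the Alexandrov–Bakelman–Pucci argument for elliptic equations [10], and Step 1 is Le Cam's two-point method.

**Proof:** We may assume that $r$ exceeds a large absolute constant. Put
$$\varepsilon=10^{-4},\qquad J=\lceil\sqrt{\log_2r}\,\rceil,\qquad H=2^J,$$
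$$\sigma^2=\frac{300r}{\varepsilon n},\qquad M=\frac{\varepsilon}{(J+1)\sigma^2},\qquad\delta^2=\frac{100r}M .$$
For large $n$ we have $200\le M\le n/10$, $8\sigma\le\delta\le\frac12$ and $\delta<\sigma H^{J+1}$.

We index Bernoulli laws by their logit $\varphi$, with mean $\theta(\varphi)$. Reading a bit $x$ in state $s$ adds
$$g_\varphi(s,x)=x\varphi-A(\varphi)-\log Q(x|s)$$
to $G_\varphi$. Here $A(\varphi)=\log(1+e^\varphi)$, so $0<A''\le\frac14$.

*Step 1: future estimation error.* Let $d(s,\varphi)=\min\{(p_s-\theta(\varphi))^2,\sigma^2\}$. Let $S_j$ be the state reached from $s$ after $j$ bits drawn from $P_\varphi$. Define
$$U(s,\varphi)=\sum_{j\ge0}(1-\sigma^2)^j\,\mathbb E\,d(S_j,\varphi)\in[0,1].$$
The identity $U=d+(1-\sigma^2)\mathbb EU(S_1,\varphi)$ gives $\mathbb EU(S_1,\varphi)-U\ge\sigma^2U-2d$. Pinsker's inequality gives $\mathbb Eg_\varphi\ge2d$. So, for $0\le\lambda\le1$,
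$$\mathbb E\big[g_\varphi(s,X)+\lambda(U(sX,\varphi)-U(s,\varphi))\big]\ge\lambda\sigma^2U(s,\varphi).\tag{9}$$

Let $\varphi,\varphi'\in[-1,1]$ differ by $\sigma$. Their means differ by at least $\sigma/10$, so $d(s,\varphi)+d(s,\varphi')\ge\sigma^2/400$ in every state. For $j\le\sigma^{-2}$, the two laws of $j$ bits have divergence at most $\frac18$, and hence total variation distance at most $\frac14$. Therefore
$$U(s,\varphi)+U(s,\varphi')\ge(1-e^{-1})\cdot\tfrac34\cdot\tfrac1{400}>10\varepsilon.\tag{10}$$

*Step 2: the adversary.* Fix parameters
$$\varphi_0\in[-\tfrac12,\tfrac12],\qquad\xi\in[-\delta/8,\delta/8],\qquad\lambda\in[\tfrac12,1],$$
and put $\varphi_\pm=\varphi_0\pm\delta$. For each state $s$ reachable within $n$ steps, define
$$V_\pm(s)=\max\{G_{\varphi_\pm}(y)-\delta^2|y|:\ |y|\le n,\ y\text{ leads from }s_0\text{ to }s\}\le r.$$
Let $V_s(\cdot)$ be the affine function with values $V_\pm(s)$ at $\varphi_\pm$. Put $h_a=\sigma H^a$ for $0\le a\le J$.

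A *configuration* is a tuple $(s,\varphi,z_1,\dots,z_J)$ with $\varphi\in\varphi_0+\sigma\mathbb Z$, $z_a\in\varphi_0+h_a\mathbb Z$ and $|\varphi-z_a|\le h_a$. Its potential is
$$\Psi=V_s(\varphi)+\lambda U(s,\varphi)-M(\varphi-\varphi_0-\xi)^2-M\sum_{a=1}^J(\varphi-z_a)^2.$$
The adversary starts from $(s_0,\varphi_0,\dots,\varphi_0)$. It repeatedly applies the first applicable rule below, with fixed tie-breaking.

1. If $|\varphi-z_a|=h_a$ for some $a$, set $z_a=\varphi$. The *gain* is $Mh_a^2$, which is the increase of $\Psi$.
2. If changing $\varphi$ by $\pm\sigma$ increases $\Psi$ by at least $\varepsilon$, do so. The gain is this increase.
3. Feed the machine a bit $x$ that maximizes $g_\varphi(s,x)+\lambda(U(sx,\varphi)-U(s,\varphi))$. The gain is this maximum.

Call a configuration *stable* if $|\varphi-\varphi_0|\le\delta/2$ and rules 1 and 2 do not apply. In a stable configuration, average the changes of $\Psi$ under $\varphi\to\varphi\pm\sigma$ and use (10). This gives $\lambda(10\varepsilon-2U)-\varepsilon<\varepsilon$, so $U(s,\varphi)>3\varepsilon$.

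The two quantities compared in rule 3 have mean at least $\varepsilon\sigma^2$, by (9). Each bit has probability at least $\frac14$ under $P_\varphi$. So the gain of rule 3 is at least
$$\gamma(s,\varphi)=\varepsilon\Big(\sigma^2+\big|\varphi-\operatorname{logit}p_s+\lambda\big(U(s1,\varphi)-U(s0,\varphi)\big)\big|\Big).\tag{11}$$

*Step 3: the first $\lfloor M/100\rfloor$ bits.* Suppose that the words attaining $V_\pm(s)$ are shorter than $n$. Appending $x$ to them and interpolating between $\varphi_\pm$ gives
$$V_{sx}(\varphi)-V_s(\varphi)=g_\varphi(s,x)-\beta(\varphi)+\nu(\varphi).\tag{12}$$
Here $\nu$ is affine and nonnegative on $[\varphi_-,\varphi_+]$. The function $\beta$ is $\delta^2$ plus the difference between the chord of $A$ and $A$ itself. Thus $0\le\beta\le2\delta^2$ and $|\beta'|\le\delta/2$ on this interval. Rule 3 then changes $\Psi$ by its gain plus $\nu(\varphi)-\beta(\varphi)$.

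We show by induction on the moves that, until $\lfloor M/100\rfloor$ bits have been fed,
$$\Psi\ge-4r,\qquad|\varphi-\varphi_0|\le\delta/2,\qquad V_\pm(s)\ge-24r.\tag{13}$$
The last inequality forces the words attaining $V_\pm(s)$ to have length at most $25r/\delta^2=M/4$. So (12) is valid for the next move.

Initially $\Psi\ge-M\delta^2/64\ge-2r$, and the terms $\beta$ total at most $2r$. This gives the first inequality. After one move, $\varphi$ is still in $[\varphi_-,\varphi_+]$, where $V_s+\lambda U\le2r$. Hence $M(\varphi-\varphi_0-\xi)^2\le6r$, which gives the second. Finally, $V_s(\varphi)\ge-5r$ is an average of $V_\pm(s)\le r$ with weights at least $\frac14$, which gives the third.

The same accounting shows that the total gain is at most $6r$. In particular, only finitely many moves occur between consecutive bits. By (13), every bit is fed from a stable configuration.

*Step 4: a long stretch with small gain.* We claim that some stretch of the run feeds $\ell$ bits from distinct configurations and has total gain $\Gamma$ satisfying
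$$\ell^2/\Gamma=\Omega\big(M/(H^2\delta^2)\big).\tag{14}$$
If the first $\lfloor M/100\rfloor$ feeding configurations are distinct, this follows from $\Gamma\le6r$.

Otherwise take the cycle closed by the first repetition. Let it start in state $s$ and feed $\ell$ bits, at the values $\varphi_1,\dots,\varphi_\ell$. Put $W=\max\varphi_i-\min\varphi_i$. Let $\Gamma$ be the total gain of the cycle, and let $G$ be its contribution to $G_{\varphi_1}$.

First we bound $G$ from above. Let $y$ attain $V_+(s)$, so that $G_{\varphi_+}(y)\ge-24r$ and $|y|\delta^2\le25r$. Since $A''\le\frac14$,
$$G_{\varphi_1}(y)\ge2G_{\varphi_+}(y)-G_{2\varphi_+-\varphi_1}(y)-|y|\delta^2\ge-74r.$$
We can append the cycle to $y$ at least $n/(2\ell)$ times without exceeding length $n$. Using (11), we conclude that
$$G\le150r\ell/n=\varepsilon\sigma^2\ell/2\le\Gamma/2.$$

Next we bound $G$ from below. Both $\Psi$ and $V_s(\varphi_1)$ return to their values around the cycle. By (12),
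$$\Gamma=\sum_i\big(\beta(\varphi_i)-\nu_i(\varphi_i)\big),\qquad G=\sum_i\big(\beta(\varphi_1)-\nu_i(\varphi_1)\big).$$
The first identity gives $\sum_i\nu_i(\varphi_i)\le2\delta^2\ell$. Each $\nu_i$ is affine and nonnegative within distance $\delta/2$ of $\varphi_i$, so its slope is at most $2\nu_i(\varphi_i)/\delta$ in absolute value. Hence $G\ge\Gamma-5W\delta\ell$. Combining the two bounds on $G$, we get
$$\Gamma\le10W\delta\ell.\tag{15}$$

In particular $W>0$. So rule 2 is used on the cycle, and $\Gamma\ge\varepsilon\ge Mh_0^2$. Moreover, if $W\ge2h_a$ for some $a\ge1$, then $z_a$ must move, and $\Gamma\ge Mh_a^2$. Since $W\le\delta<Hh_J$, these facts give
$$\Gamma\ge MW^2/(4H^2).$$
Squaring (15) now yields $\Gamma^2\le400H^2\delta^2\ell^2\Gamma/M$, which is (14).

*Step 5: averaging.* Let $\Sigma$ be the sum of $1/\gamma(s,\varphi)$ over all stable configurations. By (11), (14) and the Cauchy–Schwarz inequality, every choice of parameters satisfies
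$$\Sigma\ge\ell^2/\Gamma=\Omega\big(M^2/(H^2r)\big).\tag{16}$$

Now choose $\varphi_0$, $\xi$ and $\lambda$ independently and uniformly. For given $\varphi_0,\lambda,s,\varphi$, at most $2^J$ tuples $z$ satisfy $|\varphi-z_a|<h_a$ for all $a$. Fix one of them.

If rule 2 does not apply, the derivative of $\Psi-\lambda U$ in $\varphi$ has absolute value at most $(1+2\varepsilon)/\sigma\le2/\sigma$. This derivative is affine in $\xi$ with slope $2M$. So the configuration is stable with probability at most $8/(\sigma\delta M)$ over $\xi$.

There are at most $2\delta/\sigma$ relevant grid points $\varphi=\varphi_0+i\sigma$. Each is uniform on a unit subinterval of $[-1,1]$. Since $\gamma$ does not depend on $\varphi_0$ or $\xi$,
$$\mathbb E\Sigma\le\frac{16\cdot2^J}{\sigma^2M}\sum_s\int_{-1}^1\mathbb E_\lambda\frac1{\gamma(s,\varphi)}\,d\varphi.$$

For real $f$ and $|f'|\le1$,
$$\mathbb E_\lambda\frac1{\sigma^2+|f+\lambda f'|}=O\Big(\frac{\log n}{\sigma^2+|f|}\Big).$$
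This is immediate if $|f'|\le|f|/2$. Otherwise the left side is at most $\min\{\sigma^{-2},\,4|f'|^{-1}\log(1+|f'|/\sigma^2)\}$, which suffices.

Taking $f=\varphi-\operatorname{logit}p_s$ shows that each integral is $O(\log^2n)$. Thus $\mathbb E\Sigma=O(2^JJK\log^2n)$. Compare this with (16), using $M=\Theta(n/(rJ))$ and $H=2^J$. We obtain
$$K=\Omega\Big(\frac{n^2}{r^3\,8^JJ^3\log^2n}\Big).\qquad∎$$

For long sequences we use the argument of Meron and Feder [1]. We include it to check that it already applies at length $K^{7/5}$.

**Theorem 3:** *For large $K$ and $n\ge K^{7/5}$, $R(n,K)=\Omega(K^{-4/5})$.*

**Proof:** Consider a machine with redundancy $R\le K^{-4/5}$ at length $n$. For $\theta\in(0,1)$, feed it 1 when $p_s\le\theta$ and 0 otherwise. Each bit adds at least $|p_s-\theta|$ to $G_\theta$.

The run enters a cycle of $\ell(\theta)$ distinct states, and complete rounds of this cycle cover at least $n-2K\ge n/3$ bits. So at least half of the states on the cycle satisfy $|p_s-\theta|\le6R$. Integrating over $\theta$ gives
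$$\int_0^1\ell(\theta)\,d\theta\le24KR.$$

Let $f$ be the frequency of ones in the whole word. Then $nR\ge G_f=G_\theta+nD(f\|\theta)$, so $2(f-\theta)^2\le R$. The frequency on the cycle is within $2K/n$ of $f$. Hence $\theta$ lies within $\eta=3K^{-2/5}$ of a fraction with denominator $\ell(\theta)$.

At most $2/(9\eta)$ fractions in $[0,1]$ have denominator at most $1/(3\sqrt\eta)$. So $\ell(\theta)>1/(3\sqrt\eta)$ on a set of measure at least $\frac12$. This gives $KR=\Omega(K^{1/5})$. ∎

**Proof of the lower bound in (1):** For bounded $n$, use $nR(n,K)\ge\log2$. For bounded $K$ and large $n$, use Theorem 3 and monotonicity in $K$. So assume that both are large.

If $n\ge K^{7/5}$, then $B\le2K^{-4/5}$, and Theorem 3 applies. Otherwise $B\le2(nK)^{-1/3}$ and $(n^2/K)^{1/3}\le n^{3/7}$. For a machine with redundancy $R$, put $r=\max\{1,nR\}\le2nR$. If $r>n^{0.45}$, we are done. If not, Theorem 2 gives $r^3\ge(n^2/K)\,e^{-O(\sqrt{\log K})}$, as required. ∎

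**Remark:** With $r=O(\log n)$, Theorem 2 gives $K\ge n^2/(\log n)^{5+o(1)}$. So the full KT counter uses the least possible number of states for logarithmic total redundancy, up to a polylogarithmic factor. We have not determined $R(n,K)$ up to a constant factor, nor whether a single $K$-state machine can attain the upper bound in (1) for all $n$ at once.
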